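\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[most]{tcolorbox}
\newtcolorbox{glance}{breakable,colback=blue!3!white,colframe=blue!45!black,
 title={This section at a glance},fontupper=\small}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bw}{\mathbf w}\newcommand{\bg}{\mathbf g}\newcommand{\br}{\mathbf r}
\newcommand{\bc}{\mathbf c}\newcommand{\bd}{\mathbf d}\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Dividing by the Sum in Euler Exponentiated Gradient:\\
An Area Law, Exponential Slowdown, and Extinction of the Best Expert}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
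Exponentiated gradient returns to the simplex by dividing its weights by their sum. Generalized versions often keep this step because it avoids solving for a multiplier. The two-exponent Euler logarithm is attractive for another reason: under exact mirror descent it holds every weight above a polynomial floor. We ask whether this protection survives the division. It does not, for any exponents $-1<a<0<b\le1$ and any scale.

The cause is an area law. The accumulated normalizer measures a signed area swept in the plane of two power sums of the weights, and it multiplies all small weights at once. As a result, the method can need $e^{\Omega(N)}$ iterations to minimize a fixed \emph{linear} function on the $N$-simplex to constant accuracy, from polynomially large initial weights and under every bounded step-size sequence. We prove a nearly matching bound $e^{O(N\ln N)}$. From the uniform point, a smooth convex objective can require $\exp(N^{\Omega(1)})$ iterations. In online learning with at least four experts, an expert that is strictly best in every round after a fixed start-up period can be driven to extinction, and the worst-case regret at step size $\eta$ is $T-\Theta(\eta^{-1}\ln(1+\eta T))$. The exponential slowdown needs both exponents: on the boundary $b=0$ the same update has a polynomial convergence bound for all smooth convex objectives.
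\end{abstract}

\section{Introduction}

Mirror descent on the simplex takes a step in dual coordinates and then restores unit mass. For the natural logarithm, the second operation is a division by the sum. For other links it requires a scalar root, and it is tempting to divide anyway. This \emph{radial} normalization, applied with the gradient of the scale-invariant extension of the loss, was used with Tsallis links for portfolio selection in \cite{CCST}.

Cichocki \cite{C} develops both normalizations for the scaled Euler logarithm. Its negative exponent governs small weights and its positive exponent governs large ones. For the exact update, \cite[Section~7]{C} proves polynomial weight floors and $O(\sqrt T)$ regret. For the radial update, \cite[Appendix~G]{C} shows that the underlying flow is different, and proves descent and stationarity under relative smoothness. The stationarity result assumes that the iterates stay in a compact subset of the positive orthant.

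\paragraph{Purpose of the paper.}
That assumption excludes the vanishing weights which the Euler link was chosen to protect. We therefore ask: \emph{does an Euler weight remain protected when the update divides by the sum?} We show that the division can shrink a small weight exponentially, and that the link then resists its recovery just as it would have resisted its decline.

\paragraph{Relation to earlier work.}
The idea of forcing regret by leading a learner around a loop is not ours. Barakat et al.\ \cite[Theorem~2]{BKPPV} construct a non-Hessian geometry in which gradient descent has regret at least $cT-C/\eta$. Soleymani, Farina and Jaillet \cite{SFJ} turn the circulation of a deviation field into linear regret. Our online result concerns an existing algorithm, reaches the largest possible leading term $T$, and determines the order of the remainder. Our main result needs no changing losses at all.

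Exponential lower bounds in which each stage delays the next are known for softmax policy gradient \cite{LWCC} and for regularized learning in potential games \cite{APPS}. Those problems are nonconvex, whereas our objective is linear. Survival of dominated strategies under evolutionary dynamics \cite{HS,MV} is a related phenomenon. We know of no earlier lower bound for the radial Euler update.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{An area law.} Theorem~\ref{thm:area} expresses the accumulated normalizer as a line integral, with an error bound independent of the dimension.
\item \textbf{Exponential slowdown.} Theorems~\ref{thm:slow} and~\ref{thm:upper} place the worst-case time on linear objectives between $e^{\Omega(N)}$ and $e^{O(N\ln N)}$. They also give a hard smooth convex instance for the uniform start.
\item \textbf{Extinction and regret.} Theorem~\ref{thm:online} breaks the weight floor and determines the worst-case regret up to the constant in its logarithmic term.
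\item \textbf{The role of the second exponent.} Proposition~\ref{prop:one} gives a polynomial rate for $b=0$ without any compactness assumption.
\end{enumerate}

\paragraph{How the paper is organized.}
Section~\ref{sec:area} derives the area law. Sections~\ref{sec:offline} and~\ref{sec:online} apply it to fixed and to changing losses, and Section~\ref{sec:safe} treats two settings in which division is safe. The longer proofs are in Appendix~\ref{app}.

\paragraph{Notation and scope.}
Except in Proposition~\ref{prop:one}, fix $-1<a<0<b\le1$ and $\lambda>0$, and put $p=|a|$. Let $\alpha,\beta>0$ satisfy $\alpha+\beta=1$ and $\beta/\alpha=(b/p)\lambda^{p+b}$. The Euler logarithm, its gradient weight and its mobility are
\[
\ell(x)=\log_{a,b,\lambda}(x)=\alpha\frac{1-x^{-p}}{p}+\beta\frac{x^b-1}{b},\qquad
\omega(x)=x\ell'(x)=\alpha x^{-p}+\beta x^b,\qquad m(x)=\frac{x}{\omega(x)}.
\]
The inverse $E=\exp_{a,b,\lambda}$ is increasing and convex on $\mathbb R$. Scalar functions act coordinatewise on vectors. The simplex is $\Delta_N$, with $N\ge2$ and interior $\Delta_N^\circ$, and $\bw(G)=\sum_{i\in G}w_i$.

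Losses satisfy $\bg_t\in[0,1]^N$. Steps satisfy $0<\eta_t\le\bar\eta$ for an arbitrary fixed $\bar\eta$, and $\Sigma_t=\sum_{s<t}\eta_s\le\bar\eta t$. The letters $C$ and $\kappa$ denote large and small positive constants. These, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $(a,b,\lambda,\bar\eta)$ unless stated otherwise.

\section{The radial update and its area law}\label{sec:area}
\begin{glance}
\textbf{Question.} What is the cumulative effect of the divisions?\\
\textbf{Key idea.} Because the loss is centered, the normalizer is determined to first order by the change in two power sums of the weights.\\
\textbf{Remember.} With two exponents, the large weights can return to their starting values while the small weights have all been rescaled.
\end{glance}

The radial Euler update of \cite[Appendix~G.2]{C} is
\begin{equation}\label{eq:radial}
\boxed{\ \br_t=\langle\bw_t,\bg_t\rangle\one-\bg_t,\qquad
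\tilde\bw_t=E\bigl(\ell(\bw_t)+\eta_t\br_t\bigr),\qquad
S_t=\one^T\tilde\bw_t,\qquad \bw_{t+1}=\tilde\bw_t/S_t\ }
\end{equation}
with $\bw_1\in\Delta_N^\circ$. When $\bg_t=\nabla L(\bw_t)$, the vector $-\br_t$ is the gradient of the scale-invariant extension $L(\bu/\one^T\bu)$. Define
\[
H_t=\sum_{s<t}\ln S_s,\qquad \Pi_t=e^{pH_t},\qquad V_t=\sum_i m(w_{i,t})r_{i,t}^2,
\]
\[
A(\bw)=\alpha\sum_iw_i^{1-p},\qquad B(\bw)=\beta\sum_iw_i^{1+b},\qquad Q=A+B=\sum_iw_i\omega(w_i).
\]
We use the following elementary bounds throughout. On $(0,\infty)$, $\omega\ge\min\{\alpha,\beta\}$ and $|\mathrm d\ln\omega/\mathrm d\ln x|\le1$. On $(0,1]$, $\alpha x^{-p}\le\omega(x)\le x^{-p}$. Hence $m(x)\ge x^{1+p}$ there, and $\alpha\le Q\le N^p$ on the simplex. For a single step we drop the time index and write $\bw^+$ for the next iterate.

\begin{lemma}[One radial step]\label{lem:step}
Let $\xi_i=\ln(\tilde w_i/w_i)$.
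\begin{enumerate}[label=(\roman*)]
\item $\xi_i$ has the sign of $r_i$, and $|\xi_i|\asymp\eta|r_i|/\omega(w_i)\lesssim\eta|r_i|w_i^p$.
\item $S\asymp1$, $V\lesssim\sum_iw_ir_i^2\le1$, and $|S-1|+\|\bw^+-\bw\|_1\lesssim\eta\sqrt V$.
\item $\langle\bg,\bw-\bw^+\rangle\asymp\eta V$.
\item If $w_i\ge w_j$ and $g_i\le g_j$, then $w_i^+\ge w_j^+$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\eta r_i=\int_0^{\xi_i}\omega(w_ie^s)\,\mathrm ds$. The lower bound on $\omega$ gives $|\xi_i|\lesssim1$, so the integrand is comparable to $\omega(w_i)$. This proves (i). It also shows that $S\asymp1$ and that $\tilde w_i-w_i$ equals $\eta m(w_i)r_i$ times a factor $\asymp1$. Cauchy--Schwarz and $m(w_i)\le w_i/\alpha$ give (ii). Since $\langle\br,\bw\rangle=0$, we have $\langle\bg,\bw-\bw^+\rangle=\langle\br,\tilde\bw-\bw\rangle/S$, which gives (iii). Part (iv) follows because $\ell$ and $E$ are increasing.
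\end{proof}

\begin{theorem}[Area law]\label{thm:area}
Let $\gamma=\frac1{1-p}-\frac1{1+b}>0$. Every trajectory of \eqref{eq:radial} satisfies
\begin{equation}\label{eq:area}
H_t=\frac1{1-p}\ln\frac{Q(\bw_1)}{Q(\bw_t)}
+\gamma\sum_{s<t}\frac{B(\bw_{s+1})-B(\bw_s)}{Q(\bw_s)}
+O\Bigl(\sum_{s<t}\eta_s^2V_s\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
Consider one step, and write $\Delta$ for an increment. Let $\pi_i=w_i\omega(w_i)/Q$, a probability vector, and let $\chi_i=\ln(w_i^+/w_i)=\xi_i-\ln S$. Lemma~\ref{lem:step} gives $\sum_i\pi_i(\xi_i^2+\chi_i^2)\lesssim\eta^2V$.

Insert $\eta r_i=\omega(w_i)(\xi_i+O(\xi_i^2))$ into $\sum_iw_ir_i=0$. This yields $\sum_i\pi_i\xi_i=O(\eta^2V)$, so $\ln S=-\sum_i\pi_i\chi_i+O(\eta^2V)$. By Taylor expansion,
\[
\frac1Q\Bigl[\frac{\Delta Q}{1-p}-\gamma\Delta B\Bigr]
=\frac1Q\Bigl[\frac{\Delta A}{1-p}+\frac{\Delta B}{1+b}\Bigr]
=\sum_i\pi_i\chi_i+O(\eta^2V).
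\]
Finally, $Q(\bw^+)\asymp Q$ and $|\Delta Q|/Q\lesssim\sum_i\pi_i|\chi_i|\lesssim\eta\sqrt V$. Thus $\Delta Q/Q=\Delta\ln Q+O(\eta^2V)$. Sum over the steps.
\end{proof}

\begin{remark}[Interpretation]
Along a slowly traversed loop, \eqref{eq:area} reduces to $\gamma\oint\mathrm dB/(A+B)$. By Green's theorem this is a signed area in the $(A,B)$-plane, with density $\gamma/(A+B)^2$. A single-power link has only one power sum and encloses no area.
\end{remark}

To see how $H_t$ acts on the weights, define the decreasing \emph{deficit}
$\zeta(x)=\frac\alpha px^{-p}-\frac\beta bx^b$, which differs from $-\ell(x)$ by a constant. On $(0,1]$,
\begin{equation}\label{eq:zeta}
\zeta(x)\ge-\beta/b,\qquad\text{and}\qquad \zeta(x)\ge z>0\ \Longrightarrow\ x\le(pz)^{-1/p}.
\end{equation}

\begin{lemma}[The normalizer discounts later losses]\label{lem:deficit}
For every coordinate,
\[
\frac{\zeta(w_{i,t})}{\Pi_t}=\zeta(w_{i,1})-\sum_{s<t}\frac{\eta_sr_{i,s}}{\Pi_s}
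+O\Bigl(\sum_{s<t}\bigl|\Pi_{s+1}^{-1}-\Pi_s^{-1}\bigr|\Bigr).
\]
\end{lemma}
\begin{proof}
Direct substitution gives $S^{-p}\zeta(w_i^+)=\zeta(w_i)-\eta r_i+\frac\beta b\tilde w_i^b(1-S^{-p-b})$. The last term is $O(|1-S^{-p}|)$ because $S\asymp1$. Divide by $\Pi_s$ and sum.
\end{proof}

\section{Exponential slowdown on a fixed convex objective}\label{sec:offline}
\begin{glance}
\textbf{Question.} Can a descent trajectory sweep a large area?\\
\textbf{Key idea.} Let the mass pass along a chain of ever better groups of coordinates, with periodically repeating group sizes. The pair $(A,B)$ then cycles while the objective decreases.\\
\textbf{Remember.} Each cycle multiplies the duration of the next by a constant factor.
\end{glance}

Let $\mathcal F_N$ be the class of convex $C^1$ functions on $\Delta_N$ whose gradient lies in $[0,1]^N$ and is $1$-Lipschitz from $\ell_1$ to $\ell_\infty$. In this section $\bg_t=\nabla L(\bw_t)$. Put $q=6/(1-p)$.

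\begin{theorem}[Exponential lower bounds]\label{thm:slow}
For every sufficiently large $N$ the following instances exist. Each works simultaneously for all step sequences bounded by $\bar\eta$.
\begin{enumerate}[label=(\roman*)]
\item There are a linear objective $L(\bw)=\langle\bc,\bw\rangle$ with $\bc\in[0,1]^N$, and an initial point with all weights at least $N^{-C}$, such that
\[
L(\bw_t)-\min L>\tfrac14\qquad\text{whenever }\Sigma_t<e^{\kappa N}.
\]
If $\Sigma_t\to\infty$, the weight of the unique optimal coordinate falls below $e^{-\kappa N}$ along the way.
\item There is a piecewise quadratic $L\in\mathcal F_N$ such that, from $\bw_1=\one/N$,
\[
L(\bw_t)-\min L>\tfrac12N^{-(q+2)/(1-p)}\qquad\text{whenever }\Sigma_t<\exp\bigl(\kappa N^{p/(q+4)}\bigr).
\]
\end{enumerate}
\end{theorem}
\noindent\textit{The proof is in Appendix~\ref{app:slow}.}

\begin{remark}[Comparison with the exact update]
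Let $D$ be the Bregman divergence of the Euler potential. Since $\ell'(x)\ge\alpha/x$ on $(0,1]$, every $L\in\mathcal F_N$ is $1/\alpha$-smooth relative to this potential. Exact mirror descent with constant step $\eta\le\alpha$ therefore satisfies $L(\bw_t)-\min L\le D(\bw^*\Vert\bw_1)/\Sigma_t$ for any minimizer $\bw^*$ \cite{BBT,LFN}. Both instances are minimized at a vertex $\mathbf e_i$, and $D(\mathbf e_i\Vert\bw_1)\le N^p/(1-p)+w_{i,1}^{-p}/p$. The exact update thus solves both in polynomially many steps.
\end{remark}

The exponent in part (i) is optimal up to a logarithm. The reason is a bound on the length of the trajectory, which the lower-bound proof also uses.

\begin{lemma}[Weighted length for a linear objective]\label{lem:length}
If $\bg_t=\bc$ for all $t$ and $\bc$ takes at most $M$ distinct values, then
$\sum_t\eta_t\sqrt{V_t}/Q(\bw_t)\lesssim M\ln N$.
\end{lemma}
\noindent\textit{The proof is in Appendix~\ref{app:length}.}

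\begin{theorem}[Nearly matching upper bound]\label{thm:upper}
Let $L(\bw)=\langle\bc,\bw\rangle$ with $\bc\in[0,1]^N$, and let $i$ be an optimal coordinate. For every interior initial point and $t\ge2$,
\[
L(\bw_t)-\min L\le\frac{N^{CN}}{w_{i,1}^{1+p}\,\Sigma_t}.
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:step} gives $\sum_s\eta_sV_s\lesssim1$ and $|B(\bw_{s+1})-B(\bw_s)|\lesssim\eta_s\sqrt{V_s}$. Theorem~\ref{thm:area} and Lemma~\ref{lem:length} then give $H_t\lesssim N\ln N$. The gap $\delta_t=L(\bw_t)-\min L$ equals $r_{i,t}\ge0$, so $w_{i,t}\ge w_{i,1}e^{-H_t}$. Consequently
\[
\delta_t-\delta_{t+1}\gtrsim\eta_tV_t\ge\eta_tN^{-CN}w_{i,1}^{1+p}\delta_t^2.
\]
Unless $\bc$ is constant, all gaps are positive. Divide by $\delta_t\delta_{t+1}\le\delta_t^2$ and sum.
\end{proof}

\section{Extinction of the best expert and worst-case regret}\label{sec:online}
\begin{glance}
\textbf{Question.} What happens when the losses may change?\\
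\textbf{Key idea.} Three poor experts suffice to trace the same loop forever. The loop shrinks a small weight $z$ at a constant relative rate, whereas its own good performance helps only at rate $z^p$.\\
\textbf{Remember.} The worst-case regret is $T$ minus a logarithmic term.
\end{glance}

Start from $\bw_1=\one/N$, and let $\Reg_T=\max_i\sum_{t\le T}r_{i,t}\le T$. Exact Euler mirror descent satisfies $w_{i,t}\ge E(\ell(1/N)-2\Sigma_t)$, a floor of order $\Sigma_t^{-1/p}$, and has regret $O(\sqrt{N^pT})$ with a tuned step \cite[Section~7]{C}. The radial update has neither property.

\begin{theorem}[Extinction and regret]\label{thm:online}
Let $N\ge4$. In this theorem constants may also depend on $N$ and $\varrho$.
\begin{enumerate}[label=(\roman*)]
\item Let $0<\varrho<1$ and $\sum_t\eta_t=\infty$. There are a loss sequence and a time $t_1$ with $\Sigma_{t_1}\le C$ such that, for all $t\ge t_1$, experts $1,2,3$ have loss at least $1-\varrho$, all other experts have loss $0$, and yet
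\[
\sum_{i\ge4}w_{i,t}\le Ce^{-\kappa\Sigma_t}.
\]
\item For a constant step $\eta\in(0,\bar\eta]$, let $\Reg_T^*(\eta)$ be the supremum of $\Reg_T$ over all loss sequences. Uniformly in $T\ge1$ and $\eta$,
\[
T-\Reg_T^*(\eta)\asymp\frac{\ln(1+\eta T)}{\eta}\qquad\text{and}\qquad\Reg_T^*(\eta)\ge\kappa T.
\]
\end{enumerate}
\end{theorem}
\noindent\textit{The proof is in Appendix~\ref{app:online}.}

For the customary step $\eta=T^{-1/2}$, the worst-case regret is $T-\Theta(\sqrt T\ln T)$. The last inequality shows that no other bounded constant step makes it sublinear.

\section{When division by the sum is safe}\label{sec:safe}
\begin{glance}
\textbf{Question.} Which ingredients cause the failure?\\
\textbf{Key idea.} The area needs two power sums, and it matters only because the divided weights are fed into the next step.\\
\textbf{Remember.} Removing either ingredient restores a polynomial guarantee.
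\end{glance}

\begin{proposition}[One exponent gives a polynomial rate]\label{prop:one}
Let $b=0$, so that $\ell(x)=(1-x^{-p})/p$ with $0<p<1$. There is $\eta_0(p)>0$ such that, for steps $\eta_t\le\eta_0$, every $L\in\mathcal F_N$ with minimizer $\bw^*$ satisfies
\[
L(\bw_t)-\min L\lesssim\frac{N^{p^2/(1-p)}}{\Sigma_t}\sum_iw_i^*w_{i,1}^{-p}\qquad(t\ge2).
\]
\end{proposition}
\begin{proof}
For $\eta\le1$ the proposal $\tilde w_i=w_i(1-p\eta r_iw_i^p)^{-1/p}$ is well defined, and $|\xi_i|\lesssim1$. The proofs in Section~\ref{sec:area} therefore apply with $\alpha=1$ and $\beta=0$. Now $B=0$, the deficit $\zeta(x)=x^{-p}/p$ is positive, and Lemma~\ref{lem:deficit} has no error term.

Smoothness and Lemma~\ref{lem:step} give $L(\bw_{t+1})\le L(\bw_t)-\kappa\eta_tV_t+C\eta_t^2V_t$. For small $\eta_0$, the objective is thus nonincreasing and $\sum_t\eta_tV_t\lesssim1$. Theorem~\ref{thm:area} gives $\Pi_t\lesssim N^{p^2/(1-p)}$. By convexity, $L(\bw_s)-\min L\le\langle\bw^*,\br_s\rangle$. Averaging Lemma~\ref{lem:deficit} against $\bw^*$ therefore gives
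\[
\sum_{s<t}\frac{\eta_s}{\Pi_s}\bigl(L(\bw_s)-\min L\bigr)\le\frac1p\sum_iw_i^*w_{i,1}^{-p}.
\]
The claim follows from descent and the bound on $\Pi_s$.
\end{proof}

This link is the limit $\lambda\downarrow0$ of the Euler family. Theorem~\ref{thm:slow} holds for every $\lambda>0$, so any fixed admixture of the second power turns a polynomial bound into an exponential one.

For $b>0$, one can store the undivided weights instead. This is the cumulative radial variant of \cite[Appendix~G.3]{C}, supplied with centered losses. It is a potential-based forecaster in the sense of \cite{HM,CL}, and the proof below is their standard argument. We record it as the practical remedy.

\begin{proposition}[Dividing only the prediction]\label{prop:lazy}
Let $\bu_1=\one/N$, play $\bw_t=\bu_t/\|\bu_t\|_1$, and update $\bu_{t+1}=E(\ell(\bu_t)+\eta\br_t)$ with $\eta=T^{-1/2}$. Then $\Reg_T\lesssim N^p\sqrt T$, and $w_{i,t}\gtrsim N^{-p}(N^p+\eta t)^{-1/p}$ for $t\le T$.
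\end{proposition}
\begin{proof}
As a function of $\ell(\bu)$, the potential $P(\bu)=\sum_i\int_0^{u_i}\omega$ has gradient $\bu$ and Hessian $\operatorname{diag}m(\bu)$. We have $\langle\bu_t,\br_t\rangle=0$ and $\sum_im(u_i)\lesssim\|\bu\|_1\lesssim P(\bu)$. Each $u_i$ changes by a bounded factor per step, so Taylor's theorem gives $P(\bu_{t+1})\le(1+C\eta^2)P(\bu_t)$. Hence $\|\bu_t\|_1\lesssim N^p$ for $t\le T+1$. Since $\ell(x)\le x$,
\[
\eta\Reg_T=\max_i\ell(u_{i,T+1})-\ell(1/N)\lesssim N^p.
\]
The floor follows from $\zeta(u_{i,t})\le\zeta(1/N)+\eta t$.
\end{proof}

\section{Conclusions}

\paragraph{What the division costs.}
Polynomial retention depends on the normalization as well as on the link. With two Euler exponents, repeated division accumulates an area that rescales all small weights. This makes linear optimization over the simplex exponentially slow in the worst case, and makes online regret asymptotically as large as possible. The exact update avoids the problem, and so does the cumulative variant, which needs no multiplier.

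\paragraph{What is proved and what remains open.}
The lower bounds are worst-case statements whose constants deteriorate near the boundary of the parameter range. They do not contradict the conditional results of \cite{C}, and they make no claim about typical data. We have not closed the gap between $e^{\Omega(N)}$ and $e^{O(N\ln N)}$, or determined the regret for $N=3$. It also remains open whether, for $a<0<b$ and small constant steps, the radial update converges in value for every $L\in\mathcal F_N$.

\appendix
\section{Proofs of results in the main text}\label{app}

\subsection{Proof of Lemma~\ref{lem:length}}\label{app:length}
Assume that $\bc$ is not constant, and write $L_t=\langle\bc,\bw_t\rangle$ and $Q_t=Q(\bw_t)$. For $y$ strictly between two consecutive values of $\bc$, let $\Lambda$ be the length of that gap and $\delta$ the distance from $y$ to its nearer end. We claim that, for every such $y\in[L_{t+1},L_t]$,
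\begin{equation}\label{eq:claim}
Q_t\sqrt{V_t}\gtrsim\max\bigl\{\delta,\ N^{-p/2}\delta^{(1+p)/2}\Lambda^{(1-p)/2}\bigr\}.
\end{equation}
If $L_t-y\ge\delta/2$, Lemma~\ref{lem:step}(iii) gives $V_t\gtrsim\delta$. Both terms on the right are at most $\sqrt\delta$, so the claim holds.

Otherwise $L_t$ lies in the same gap as $y$, and $|r_i|\ge\delta/2$ for every $i$. By Cauchy--Schwarz,
\[
\delta/2\le\sum_iw_i|r_i|\le\sqrt{Q_tV_t}\lesssim Q_t\sqrt{V_t}.
\]
Let $I$ contain the indices whose cost lies at or beyond the end of the gap farther from $L_t$. On $I$ we have $|r_i|\ge\Lambda/2$. Since $\sum_iw_ir_i=0$, we also have $\sum_{i\in I}w_i|r_i|\ge\delta/4$. Using $m(x)\ge x^{1+p}$ and Jensen's inequality,
\[
V_t\ge(\Lambda/2)^{1-p}\sum_{i\in I}(w_i|r_i|)^{1+p}\ge(\Lambda/2)^{1-p}N^{-p}(\delta/4)^{1+p}.
\]
This proves \eqref{eq:claim}.

Now $\eta_t\sqrt{V_t}/Q_t\asymp(L_t-L_{t+1})/(Q_t\sqrt{V_t})$, and the intervals $[L_{t+1},L_t]$ have disjoint interiors. The sum is therefore bounded by a constant times the integral in $y$ of the reciprocal of the right side of \eqref{eq:claim}. After substituting $\delta=\Lambda s$, each gap contributes at most twice
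\[
\int_0^1\min\{s^{-1},N^{p/2}s^{-(1+p)/2}\}\,\mathrm ds=\frac{p\ln N+2}{1-p}.
\]
There are fewer than $M$ gaps.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:slow}}\label{app:slow}

\paragraph{A cycle of positive area.}
Move the mass linearly from the uniform distribution on $n$ coordinates to the uniform distribution on $n'$ other coordinates. Along this segment, for $s\in[0,1]$,
\[
A(s)=\alpha\bigl[n^p(1-s)^{1-p}+(n')^ps^{1-p}\bigr],\qquad
B(s)=\beta\bigl[n^{-b}(1-s)^{1+b}+(n')^{-b}s^{1+b}\bigr].
\]
Put $J(n,n')=\int_0^1B'(s)/(A(s)+B(s))\,\mathrm ds$. Since $|B'|\le2\beta$, we have $|J(n,n')|\le\frac{2\beta}{\alpha p}\max\{n,n'\}^{-p}$. By dominated convergence,
\[
\lim_{n\to\infty}n^pJ(n,1)=\frac{\beta(1+b)}{\alpha}\int_0^1s^b(1-s)^{p-1}\,\mathrm ds>0.
\]
Fix $n_2$ with $J(n_2,1)>0$. Then fix $n_1$ so large that
\[
J_*=J(1,n_1)+J(n_1,n_2)+J(n_2,1)>0.
\]
The numbers $n_1,n_2,J_*$ depend only on $(a,b,\lambda)$.

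\paragraph{The chain.}
Let $k$ be a multiple of three. Choose disjoint groups $G_0,\dots,G_k\subset\{1,\dots,N\}$ with sizes $1,n_1,n_2,1,n_1,n_2,\dots,1$. Let $R$ be the possibly empty set of remaining coordinates. For $0<\epsilon\le1/2$, define
\begin{equation}\label{eq:cost}
c_i=\epsilon(1-j/k)\quad(i\in G_j),\qquad c_i=\tfrac12\quad(i\in R).
\end{equation}
For $x=j+s$ with $s\in[0,1]$, consider the distribution that spreads mass $1-s$ evenly over $G_j$ and mass $s$ evenly over $G_{j+1}$. Let $\bar A(x),\bar B(x),\bar Q(x)$ be its power sums. On $[0,k]$, these functions are H\"older continuous with exponent $1-p$, $\bar B$ is Lipschitz, and $\bar Q\asymp1$. The total variation of $1/\bar Q$ is $O(k)$, and by periodicity
\begin{equation}\label{eq:periodic}
\int_0^x\frac{\mathrm d\bar B}{\bar Q}=\frac{J_*x}{3}+O(1).
\end{equation}

\begin{proposition}[The trajectory follows the chain]\label{prop:chain}
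Let $k$ be sufficiently large, $\ln N\le k$, and $K\ge k^q$. Suppose that $\bw_1$ is constant on each $G_j$, that $\bw_1(R)\le\epsilon N^{-q}$, and that
\[
|\zeta(w_{i,1})-Kj^2|\le K/10\qquad(i\in G_j,\ 0\le j\le k).
\]
Run \eqref{eq:radial} with $\bg_t=\bc$, and write $L_t=\langle\bc,\bw_t\rangle$. Then $\bw_t(R)\le1/4$ for all $t$, and $L_t\le\epsilon/2$ implies $\Sigma_t\ge e^{\kappa k}$. If $\Sigma_t\to\infty$, then $\bw_t(G_k)\le e^{-\kappa k}$ for some $t$.
\end{proposition}
\begin{proof}
The weights stay constant on each group. Define the nondecreasing sequences
\[
x_s=k\max\{0,1-L_s/\epsilon\}\in[0,k],\qquad
y_s=\frac{\epsilon}{2Kk}\sum_{u<s}\frac{\eta_u}{\Pi_u}.
\]
We prove by induction on $t$ that $H_t\ge-\ln k$ and $Q(\bw_t)\le k$. Assume these bounds for all $s<t$, a vacuous assumption when $t=1$. Since $S\asymp1$, we have $e^{-H_s}\lesssim k$ and $\Pi_s^{-1}\lesssim k$ for all $s\le t$.

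\emph{Step 1: two adjacent groups hold almost all the mass.}
Lemma~\ref{lem:length}, with $M\le k+2$, gives
\begin{equation}\label{eq:len}
\sum_s\eta_s\sqrt{V_s}/Q(\bw_s)\lesssim k^2.
\end{equation}
Thus $\sum_{s<t}|S_s-1|\lesssim k^3$. The error in Lemma~\ref{lem:deficit} is therefore $O(k^4)$, which is at most $K/10$. Completing the square in $j$ gives, for $s\le t$ and $i\in G_j$,
\[
\bigl|\zeta(w_{i,s})/\Pi_s-K(j-y_s)^2-\nu_s\bigr|\le K/5,
\]
where $\nu_s$ does not depend on $i$ or $j$.

Let $j_s=\min\{\lfloor y_s\rfloor,k-1\}$, and call $G_{j_s}$ and $G_{j_s+1}$ \emph{active}. For an inactive group, $(j-y_s)^2$ exceeds the value for the nearer active group by at least one. By \eqref{eq:zeta}, its coordinates satisfy
\begin{equation}\label{eq:inactive}
\zeta(w_{i,s})\ge\tfrac35K\Pi_s-\beta/b\gtrsim k^{q-1},\qquad\text{and hence}\qquad w_{i,s}\lesssim k^{1-q}.
\end{equation}
The inactive groups thus have total mass $O(k^{2-q})$. Coordinates in $R$ have maximal cost, so $r_i\le0$ there. Hence
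\begin{equation}\label{eq:res}
\bw_s(R)\le\bw_1(R)e^{-H_s}\lesssim\epsilon N^{1-q}.
\end{equation}

\emph{Step 2: the power sums follow the model path.}
From \eqref{eq:cost},
\[
k(1-L_s/\epsilon)=\sum_jj\,\bw_s(G_j)-k\Bigl(\frac1{2\epsilon}-1\Bigr)\bw_s(R).
\]
Step 1 therefore gives
\begin{equation}\label{eq:pos}
x_s=j_s+\bw_s(G_{j_s+1})+O(k^{3-q}).
\end{equation}
Recall that $q(1-p)=6$. The inactive groups contribute $O(k\cdot k^{(1-q)(1-p)})=O(k^{-4})$ to $A$. The set $R$ contributes at most $N^p\bw_s(R)^{1-p}=O(N^{-5})$. By \eqref{eq:pos} and H\"older continuity, the active groups contribute $\bar A(x_s)+O(k^{(3-q)(1-p)})$. The same estimates hold for $B$. Consequently, for $s\le t$,
\begin{equation}\label{eq:track}
A(\bw_s)=\bar A(x_s)+O(k^{-3}),\qquad B(\bw_s)=\bar B(x_s)+O(k^{-3}),\qquad Q(\bw_s)\asymp1.
\end{equation}

\emph{Step 3: evaluation of the area.}
Lemma~\ref{lem:step}(iii) gives $\sum_s\eta_s^2V_s\lesssim1$. By Theorem~\ref{thm:area} and \eqref{eq:track},
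\[
H_t=\gamma\sum_{s<t}\frac{B(\bw_{s+1})-B(\bw_s)}{Q(\bw_s)}+O(1).
\]
We make three replacements in this sum.

First replace $Q(\bw_s)$ by $\bar Q(x_s)$. By \eqref{eq:len} and \eqref{eq:track}, the increments of $B$ have total absolute size $O(k^2)$, so the error is $O(k^{-1})$.

Next replace $B(\bw_s)$ by $\bar B(x_s)$. Since $x_s$ is monotone and $1/\bar Q$ has variation $O(k)$, summation by parts bounds the error by $O(k^{-2})$.

Finally replace the sum by the integral of $\mathrm d\bar B/\bar Q$ over $[x_1,x_t]$. The quantity $\sum_iw_ir_i^2$ is the variance of $\bc$ under $\bw_s$. Measuring deviations from the cost of $G_{j_s}$, Step 1 gives
\[
V_s\lesssim\epsilon^2k^{-2}+\epsilon^2k^{2-q}+\epsilon N^{1-q}\lesssim\epsilon k^{-2}.
\]
Hence $x_{s+1}-x_s\lesssim(k/\epsilon)V_s\lesssim1/k$. The last error is at most this mesh size, times the Lipschitz constant of $\bar B$, times the variation of $1/\bar Q$. It is therefore $O(1)$.

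Since $j_1=0$, \eqref{eq:pos} gives $x_1\le2$. With \eqref{eq:periodic} we conclude that
\begin{equation}\label{eq:growth}
H_t=\frac{\gamma J_*}{3}x_t+O(1).
\end{equation}
Thus $H_t\ge-C$ and $Q(\bw_t)\le C$. This closes the induction for large $k$, so all the estimates above hold at all times. In particular, \eqref{eq:res} gives $\bw_t(R)\le1/4$.

\emph{Step 4: the time needed.}
By \eqref{eq:pos}, $|x_s-\min\{y_s,k\}|\le2$. Hence \eqref{eq:growth} gives $\Pi_s\ge e^{\kappa k}$ whenever $y_s\ge k/4$. Also $y_{s+1}-y_s\le\eta_s/\Pi_s\lesssim1$. If $L_t\le\epsilon/2$, then $y_t\ge k/2-2$, and therefore
\[
e^{-\kappa k}\Sigma_t\ge\sum_{s<t:\ y_s\ge k/4}\frac{\eta_s}{\Pi_s}\ge\frac k4-O(1)\ge1.
\]
If $\Sigma_t\to\infty$, then $y_s\to\infty$, because \eqref{eq:growth} bounds $\Pi_s$. At the first $s$ with $y_s\ge k/4$, the group $G_k$ is inactive. The first inequality in \eqref{eq:inactive}, together with \eqref{eq:zeta}, gives the last assertion.
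\end{proof}

\paragraph{Proof of part (i).}
Take the largest $k$ for which the chain fits into $N$ coordinates, so that $k\asymp N$. Set $\epsilon=1/2$ and $K=k^q$. For $j\ge1$, give each coordinate of $G_j$ the weight $\zeta^{-1}(Kj^2)\asymp(Kj^2)^{-1/p}$. Give each coordinate of $R$ the weight $N^{-q-1}/2$.

The single coordinate of $G_0$ receives the remaining mass. This is at least $1/2$, so its deficit is $O(1)$. All weights are at least $N^{-C}$, and Proposition~\ref{prop:chain} applies. The minimum value is $0$, attained only at the single coordinate of $G_k$.\hfill$\square$

\paragraph{Proof of part (ii).}
Let $k$ be the largest multiple of three with $k^{q+4}\le N^p$, and set $\epsilon=N^{-(q+2)/(1-p)}$. With $\bc$ from \eqref{eq:cost}, define
\[
d_i=\frac{j^2}{4k^2}\ \ (i\in G_j),\qquad d_i=1\ \ (i\in R),\qquad
L(\bw)=\langle\bc,\bw\rangle+\tfrac12\bigl[\langle\bd,\bw\rangle-\tfrac12\bigr]_+^2.
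\]
Then $L\in\mathcal F_N$, and $\min L=0$ is attained on $G_k$. The gradient is $\bg_t=\bc+h_t\bd$ with $h_t=[\langle\bd,\bw_t\rangle-\frac12]_+$. We show that an initial phase brings the uniform point into the setting of Proposition~\ref{prop:chain}.

Later steps do not affect earlier iterates, so we may assume that $\Sigma_t\to\infty$. Let $t_0$ be the first time with $\Sigma_{t_0}\ge1/\epsilon$. Write $u_j$ and $u_R$ for the common weight of a coordinate in $G_j$ and in $R$. We claim that, at every time $t\le t_0$,
\begin{equation}\label{eq:order}
u_0\ge u_1\ge\dots\ge u_k\ge u_R,\qquad u_1\le k^{-2}.
\end{equation}
This holds at $t=1$. Assume that it holds at all times $s<t$.

\emph{The normalizer is almost nondecreasing.}
The function $\omega$ is convex in $\ln x$, and $\omega(x)\ge1=\omega(1)$ for $x\le k^{-2}$. By \eqref{eq:order}, $1/\omega(w_{i,s})$ is therefore nonincreasing along the list $G_0,\dots,G_k,R$. The loss $\bg_s$ is within $\epsilon$ of $h_s\bd+\frac12\one_R$, which is nondecreasing along the list. Convexity of $E$ and Chebyshev's covariance inequality give
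\[
S_s\ge1+\eta_s\sum_im(w_{i,s})r_{i,s}
=1-\eta_s\operatorname{Cov}_{\bw_s}\bigl(1/\omega(\bw_s),\bg_s\bigr)\ge1-\eta_s\epsilon/\alpha.
\]
Since $\epsilon\Sigma_t\lesssim1$, it follows that $\Pi_{s'}\gtrsim\Pi_s$ for $1\le s\le s'\le t$. The upward increments of $1/\Pi_s$ have sum $O(1)$, so its total variation is also $O(1)$.

Put $\sigma_t=\sum_{s<t}\eta_sh_s/\Pi_s$ and $\tau_t=\sum_{s<t}\eta_s/\Pi_s\lesssim1/\epsilon$. Lemma~\ref{lem:deficit} gives, at time $t$,
\begin{equation}\label{eq:diff}
\zeta(u_j)-\zeta(u_0)=\Pi_t\Bigl(\frac{\sigma_tj^2}{4k^2}+O(1)\Bigr),\qquad
\zeta(u_R)-\zeta(u_0)=\Pi_t\Bigl(\sigma_t+\frac{\tau_t}{2}+O(1)\Bigr).
\end{equation}

\emph{Early times.}
Call $s\le t$ early if $\Sigma_s<k^{q+3}$, and note that $k^{q+3}\le N^p/k$. At an early time, Lemma~\ref{lem:deficit} gives $\zeta(w_{i,s})\gtrsim N^p$, so every weight is $O(1/N)$. Hence $\bw_s(R)\ge3/4$ and $h_s\ge1/4$. The set $R$ has the largest loss in every round, so $\bw_s(R)\le e^{-H_s}$. Thus $\Pi_s\lesssim1$ at early times.

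Suppose that $t$ is early. Then $h_{t-1}\ge1/4$, and $\bg_{t-1}$ is nondecreasing along the list because $\epsilon/k\le1/(16k^2)$. Lemma~\ref{lem:step}(iv) and $u_1\lesssim1/N$ give \eqref{eq:order} at time $t$.

\emph{Later times.}
If $t$ is not early, the early steps alone give $\sigma_t\gtrsim k^{q+3}$. Hence $K_t=\Pi_t\sigma_t/(4k^2)\gtrsim k^{q+1}$, and the error terms in \eqref{eq:diff} are $O(K_tk^{-q-1})$. The deficits therefore increase along the list, and $\zeta(u_1)\ge K_t/2$. By \eqref{eq:zeta}, \eqref{eq:order} holds at time $t$. This completes the induction.

\emph{Entering the chain.}
For $t\le t_0$, the groups $G_1,\dots,G_k$ hold mass $O(1/k)$ by \eqref{eq:order}. All other coordinates cost at least $\epsilon$, so $L(\bw_t)>\epsilon/2$.

The time $t_0$ is not early, and $\Pi_{t_0}\tau_{t_0}\gtrsim\Sigma_{t_0}\ge1/\epsilon$. Thus \eqref{eq:diff} and \eqref{eq:zeta} give
\[
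\bw_{t_0}(R)\lesssim N\epsilon^{1/p}\le\epsilon N^{-q-1}.
\]
It follows that $u_0\ge1/2$ and $\zeta(u_0)=O(1)$. By \eqref{eq:diff}, the point $\bw_{t_0}$ satisfies the hypotheses of Proposition~\ref{prop:chain} with $K=K_{t_0}$.

The trajectory for the linear loss $\bc$ started at this point keeps $\bw(R)\le1/4$. It therefore keeps $\langle\bd,\bw\rangle\le1/2$, and so coincides with the trajectory for $L$. Hence $L(\bw_t)>\epsilon/2$ as long as $\Sigma_t<e^{\kappa k}$. Finally, $k\asymp N^{p/(q+4)}$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:online}}\label{app:online}
In the constructions, experts $4,\dots,N$ always receive equal losses. Let $z$ be their total weight, and write $(w_1,w_2,w_3)=(1-z)\bv$ with $\bv\in\Delta_3^\circ$.

\paragraph{A loop for three experts.}
On $\Delta_3^\circ$ consider the one-form
\[
\theta=\frac{\sum_j\omega(v_j)\,\mathrm dv_j}{Q(\bv)}=\frac{\mathrm d\ln Q}{1-p}-\gamma\frac{\mathrm dB}{Q},
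\qquad \mathrm d\theta=\gamma\frac{\mathrm dA\wedge\mathrm dB}{Q^2}.
\]
By Rolle's theorem, a nonzero linear combination of $1,x^{-p},x^b$ has at most two positive zeros. Hence $\mathrm dA\wedge\mathrm dB\ne0$ at every point with three distinct coordinates. Take a small, suitably oriented loop near such a point, and join it to the barycenter by an arc traversed in both directions. This gives a smooth $1$-periodic curve $\bv(\cdot)$ in $\Delta_3^\circ$ with $\bv(0)=\one/3$ and $\oint\theta=-\theta_0<0$.

\paragraph{Proof of part (i).}
We will choose small constants $\delta$, $z_*$ and $z_0$, in that order. Initially, give loss $0$ to the first three experts and loss $1$ to the others. Then $\bv$ stays at the barycenter, and Lemma~\ref{lem:step}(iii) gives $z-z^+\asymp\eta V\gtrsim\eta z^2$. Thus $z\le z_0$ at a time $t_1$ with $\Sigma_{t_1}\le C$.

From then on we keep $\bv=\bv(\delta\Sigma)$, where $\Sigma=\Sigma_t-\Sigma_{t_1}$. Consider one round with $z\le z_*\le1/2$. Put $\mu=1-z$, $\rho=1-\varrho/2$ and $\bv'=\bv(\delta(\Sigma+\eta))$. Define
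\[
r_i=\rho\quad(i\ge4),\qquad
r_j=\frac{\ell(e^\phi\mu v_j')-\ell(\mu v_j)}{\eta}\quad(j\le3),
\]
where $\phi$ solves $\mu\sum_{j\le3}v_jr_j+z\rho=0$. The left side of this equation is $O(\delta+z)$ at $\phi=0$, and its derivative in $\phi$ is $\gtrsim1/\eta$. Hence $\phi$ exists and is unique, $\phi=O(\eta(\delta+z))$, and $r_j=O(\delta+z)$ for $j\le3$.

Choose $\delta$ and $z_*$ so small that $|r_j|\le\varrho/2$ for $j\le3$, and use the loss $\bg=\rho\one-\br$. Its entries are $0$ for $i\ge4$ and lie in $[1-\varrho,1]$ for $j\le3$. Moreover $\langle\bw,\bg\rangle=\rho$, so $\br$ is exactly the vector used in \eqref{eq:radial}. The first three coordinates of the proposal are $e^\phi\mu\bv'$. The update therefore moves $\bv$ to $\bv'$, as required.

Taylor expansion gives, for $j\le3$,
\[
\eta r_j=\omega(v_j)\bigl(\phi+(v_j'-v_j)/v_j\bigr)+O\bigl(\eta(z+\delta^2)\bigr).
\]
Multiplying by $v_j$ and summing yields $\phi=-\int\theta+O(\eta(z+\delta^2))$, where the integral runs along the curve from $\bv$ to $\bv'$. By Lemma~\ref{lem:step}(i), the proposal multiplies the weights of experts $i\ge4$ by $e^{O(\eta z^p)}$. Hence
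\[
\ln\frac{z^+}{1-z^+}-\ln\frac z{1-z}\le\int\theta+C_1\eta(z_*^p+\delta^2).
\]
Decrease $\delta$, and then $z_*$, until $C_1(z_*^p+\delta^2)\le\theta_0\delta/2$. The integrals since time $t_1$ sum to at most $C_2-\theta_0\delta\Sigma$. Choose $z_0$ with $z_0/(1-z_0)\le e^{-C_2}z_*$. Induction over the rounds now gives $z\le z_*e^{-\theta_0\delta\Sigma/2}$ at all times $t\ge t_1$.\hfill$\square$

\paragraph{Proof of part (ii).}
\emph{Upper bound on $T-\Reg_T^*$.} If $\eta T\le1$, use $\Reg_T^*\ge0$ and $T\lesssim\ln(1+\eta T)/\eta$. Otherwise, run the construction above with $\varrho=1/2$ until the first time $t_2$ at which $z^{-p}\ge C_3(1+\eta T)$. Then $t_2\lesssim\ln(1+\eta T)/\eta$, and we may assume that $t_2\le T$.

From time $t_2$ on, give loss $1$ to the first three experts and loss $0$ to the others. Now $r_j=-z$ for $j\le3$. Lemma~\ref{lem:step}(i) gives $\ln S\ge-C\eta z$ and $z^+\le ze^{C\eta z^p}$. Thus $z^{-p}$ decreases by at most $C\eta$ per round. For a large constant $C_3$, we obtain $z\le z^p\le1/(1+\eta T)$ up to time $T$. The regret against expert $4$ is therefore at least $T-2t_2-1/\eta$.

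\emph{Lower bound on $T-\Reg_T^*$.} Fix any loss sequence and any expert $i$. Put
\[
f_t=1-\langle\bw_t,\bg_t\rangle=\sum_jw_{j,t}(1-g_{j,t}),\qquad Z=\sum_{t\le T}(1-r_{i,t}).
\]
Since $1-r_{i,t}=f_t+g_{i,t}\ge\max\{f_t,w_{i,t}\}$, the number $Z$ bounds both $\sum_tf_t$ and $\sum_tw_{i,t}$.

We also have $r_{i,t}\ge-f_t$ and $\sum_jw_{j,t}[r_{j,t}]_+\le f_t$. By Lemma~\ref{lem:step}(i), $\xi_i\ge-C\eta f_t$ and $S_t\le1+C\eta f_t$. Hence $w_{i,t}\ge e^{-C\eta Z}/N$ for all $t\le T$, and so $Z\ge Te^{-C\eta Z}/N$. It follows that
\[
1+\eta T\le1+N\eta Ze^{C\eta Z}\le e^{(C+N)\eta Z}.
\]
Thus $Z\gtrsim\ln(1+\eta T)/\eta$ for every expert $i$.

\emph{Linear regret for every step size.} If $\eta T$ exceeds a sufficiently large constant, the first bound gives $\Reg_T^*\ge T/2$. Otherwise use the constant loss $\mathbf e_1$. Each $\ln w_{i,t}$ changes by $O(\eta)$ per round, so $w_{1,t}\gtrsim1$ up to time $T$. The regret equals $\sum_{t\le T}w_{1,t}\gtrsim T$.\hfill$\square$

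\end{document}
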